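\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks]{hyperref}

\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{U^{\textup{ad}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\textup{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Dirichlet boundary control in rough stationary random media:\\ regularity by averaging and stochastic Galerkin approximation}
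\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elliptic Dirichlet boundary control problems on convex polytopes, with a deterministic $L^2$ control and deterministic Lipschitz data. The random coefficient is stationary, symmetric and uniformly elliptic, and its realizations are only measurable. The problem is shown to be well posed, and the optimal control is bounded in $H^{1/2+\theta}(\partial\cD)$, for some $\theta>0$, uniformly over all laws with given ellipticity bounds. The optimal state therefore has finite energy, although this can fail for the control problem of every single realization. For smooth data and no control bounds, the control is $C^\infty$ inside each facet if the coefficient is a smooth function, with bounded derivatives, of an arbitrarily rough Gaussian Mat\'ern field. For scalar coefficients, finite control bounds and periodic non-obtuse meshes of the cube, we derive an error estimate for the stochastic Galerkin method. It gives convergence without any smoothness of the medium, provided the stochastic space is enriched fast enough.
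\end{abstract}

\section{Introduction}

The conductivity of a porous rock or a composite is rarely known at individual points. Only statistics are available, and the basic modelling hypothesis is stationarity: the law of the medium is invariant under translations. The realizations are usually rough. Gaussian fields with exponential covariance are nowhere differentiable, two-phase media are discontinuous, and the correlation length may be far below the size of the domain. A boundary control that must be chosen without knowing the realization leads to the problem
\begin{equation}\label{eq:cost}
 \min_{u\in\Uad}\ \frac12\,\E\int_\cD (y-y^d)^2\d x+\frac\alpha2\int_{\partial\cD}u^2\d\zeta
\end{equation}
subject to
\begin{equation}\label{eq:state}
 -\nabla\cdot(a(x,\omega)\nabla y)=f\quad\text{in }\cD\times\Omega,
 \qquad y=u\quad\text{on }\partial\cD\times\Omega .
\end{equation}
Here $\cD$ is a convex polytope, $\alpha>0$, and $\Uad=\{u\in L^2(\partial\cD):u_a\le u\le u_b\}\ne\emptyset$ with constant, possibly infinite, bounds.

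For smooth deterministic coefficients such problems are well understood; see \cite{CR,MRV,AMPR15,AMPR18,BHY}. The random problem was analysed by Winkler and Y\"ucel \cite{WY}, who assume $a(\cdot,\omega)\in C^1$ and do not need stationarity. Smoothness enters their analysis three times. It defines the state for $L^2$ controls. It gives $u\in H^{1/2+\theta}(\partial\cD)$, so that the optimal state is a weak solution. Finally, it controls a consistency term of size $h^{-1/2}\eps_h$, where $\eps_h$ is a finite element approximation error in the energy norm.

All three steps break down in a rough medium. There are continuous coefficients whose elliptic measure is singular \cite{CFK}, and then the control-to-state map is unbounded on $L^2(\partial\cD)$. The usual sufficient conditions restrict the coefficient near the boundary \cite{JK,KP,DGQM}. Even for a two-phase laminate, the optimal control of a single realization can jump, so that its state has infinite energy (Example~\ref{ex:laminate}). For the exponential covariance, which is used in truncated form in the experiments of \cite{WY}, the known energy error rates are below $1/2$ \cite{TSGU}, and $h^{-1/2}\eps_h$ gives no convergence. The obstacle is specific to boundary control, since a distributed control inherits $H^1$ regularity directly from the adjoint state \cite{Milz}.

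This paper shows that the expectation in \eqref{eq:cost} can take the place of smoothness. We take $f$ and $y^d$ deterministic and Lipschitz, and omit the boundary noise of \cite{WY}. Our main result, Theorem~\ref{thm:main}, holds for every stationary, symmetric, uniformly elliptic, measurable coefficient in any dimension $d\ge2$. The problem is well posed and
\[
 \|u\|_{H^{1/2+\theta}(\partial\cD)}+\|y\|_{L^\infty(\Omega;H^1(\cD))}\le C,
\]
where $\theta>0$ and $C$ depend on the medium only through its ellipticity bounds. No mixing condition is needed. Up to the value of $\theta$, this is the regularity available for the Laplacian on general convex polygons. We draw three further conclusions.
\begin{itemize}
\item In ergodic media the controls converge strongly in $H^{1/2}(\partial\cD)$ to the control of the homogenized problem as the length scale of the medium tends to zero (Corollary~\ref{cor:hom}).
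\item Let $a$ be a smooth function, with bounded derivatives, of a Gaussian Mat\'ern field of any smoothness $\nu>0$. For smooth data and no control bounds, $u$ is $C^\infty$ inside each facet. On the cube the same holds for the separable exponential covariance (Theorem~\ref{thm:smooth}).
\item Let $a$ be scalar and the control bounds finite. On periodic non-obtuse meshes of the cube, which include the two-dimensional meshes of \cite{WY}, the stochastic Galerkin solution satisfies
\[
 \|u-u_h\|_{L^2(\partial\cD)}+\|y-y_h^\gamma\|_{L^2(\Omega;L^2(\cD))}
 \le C\big((h+\eps_h)^{1/2}+h^{-1/2}\eps_\gamma\big),
\]
where $\eps_\gamma$ is the stochastic approximation error (Theorem~\ref{thm:error}). Thus $h^{-1/2}\eps_h$ is replaced by $\eps_h^{1/2}$, which tends to zero for every such medium.
\end{itemize}

The proofs slide a single diffusion path through $\cD$. By stationarity, the averaged boundary flux becomes a superposition of translates of the source, cut off by convex subsets of the facets. The view of the medium from the moving point is classical \cite{PV} and is called stochastic unfolding in \cite{NV}. The closest precedents for a gain of regularity from stationarity alone are the whole-space estimates for averaged Green functions of Conlon and Naddaf \cite{CN} and Delmotte and Deuschel \cite{DD}. The recent boundary regularity theory in \cite{BFJR} assumes a spectral gap inequality and smoothness at small scales. Our auxiliary Lemma~\ref{lem:compact} is a finite-difference form of the Hadamard--Rellich argument, cf.\ \cite{JK,HN}. The proof of Theorem~\ref{thm:smooth} uses smoothness under conjugation, in the spirit of \cite{Cordes}.

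Section~\ref{sec:model} establishes well-posedness and the formula for the averaged flux. Section~\ref{sec:reg} proves the regularity results. The discrete problem is introduced in Section~\ref{sec:disc} and analysed in Section~\ref{sec:error}. Section~\ref{sec:end} lists what remains open.

\section{Stochastic Dirichlet boundary control problem}\label{sec:model}

Let $\cD\subset\R^d$, $d\ge2$, be a bounded open convex polytope of diameter $L$. A facet $F$ has the outer unit normal $n_F$ and lies in the boundary of the half-space $W_F=\{n_F\cdot x<c_F\}\supset\cD$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\partial\cD)$, and $\|\cdot\|_0$ and $[\cdot,\cdot]$ for those of $L^2(\cD\times\Omega)$. The norm of $L^2(\Omega;H^1(\cD))$ is $\|\cdot\|_1$. Further, $\cL=-\nabla\cdot a\nabla$ and $a[v,w]=\E\int_\cD a\nabla v\cdot\nabla w\d x$.

\begin{assumption}\label{asm:a}
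The field $a:\R^d\times\Omega\to\R^{d\times d}$ is measurable and symmetric, with eigenvalues in $[a_{\min},a_{\max}]\subset(0,\infty)$. There is a jointly measurable group $(\vartheta_z)_{z\in\R^d}$ of measure preserving maps of the probability space $\Omega$ with $a(x+z,\omega)=a(x,\vartheta_z\omega)$. The functions $f$ and $y^d$ are deterministic and Lipschitz continuous.
\end{assumption}

This assumption is in force throughout. Unless stated otherwise, constants $C,c>0$ depend only on $\cD$, $a_{\min}$, $a_{\max}$, $\alpha$, $u_a$, $u_b$, the Lipschitz norms of $f$ and $y^d$, and the smoothness indices in use.

We use the following classical facts, which hold uniformly in $\omega$. For (P1) see \cite{Stroock,FOT}. Property (P2) is the weak Harnack inequality and the boundary H\"older estimate \cite[Ch.~8]{GT} in probabilistic form. For (P3) see \cite{GT,CFMS}.
\begin{enumerate}[label=(P\arabic*)]
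\item The operator $-\cL$ generates a strong Markov process $X$ with continuous paths. Its laws $\sP^x_\omega$, $x\in\R^d$, depend measurably on $\omega$. Let $\tau_G$ be the exit time from an open set $G$. Exit probabilities solve $\cL\psi=0$ in $G$. If $G$ is a bounded Lipschitz domain and $v$ is Lipschitz, the weak solution of $\cL y=f$, $y|_{\partial G}=v$, is $\sE^x_\omega[v(X_{\tau_G})+\int_0^{\tau_G}f(X_t)\d t]$.
\item There is $\beta\in(0,1)$ such that, for a half-space $W\ni x$ with $\dist(x,\partial W)\le\delta$,
\[
 \sP^x_\omega(\tau_W<\tau_{B_{2\delta}(x)})\ge c,\qquad
 \sP^x_\omega(\tau_{B_r(x)}\le\tau_W)\le C(\delta/r)^\beta .
\]
For bounded convex $G$ we have $\sE^x_\omega\tau_G\le C_G\dist(x,\partial G)^\beta$, with $C_G$ invariant under translations of $G$.
\item Positive solutions of $\cL\psi=0$ satisfy Harnack's inequality. If two of them vanish continuously on the flat boundary of a half-ball, their quotient varies by at most a factor $C$ in the concentric half-ball of half the radius.
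\end{enumerate}

For Lipschitz $v$, let $Sv$ solve \eqref{eq:state} with boundary value $v$ and zero source. Let $y_f$ be the solution with source $f$ and zero boundary value. The map
\[
 g\mapsto\hat g,\qquad \hat g(x,\omega)=g(x,\vartheta_{-x}\omega),
\]
is an isometry of $L^2(\cD\times\Omega)$. Write $\sP_\omega=\sP^0_\omega$, $\sE_\omega=\sE^0_\omega$ and $\bE=\E\,\sE_\omega$. The diffusion started at $x$ in the medium $\vartheta_{-x}\omega$ has the law of $x+X$ under $\sP_\omega$. If $\tau(x)$ and $\pi(x)$ are the exit time and exit point of $x+X$ from $\cD$, then
\begin{equation}\label{eq:hat}
 \widehat{Sv}(x,\omega)=\sE_\omega v(\pi(x)),\qquad
 \hat y_f(x,\omega)=\sE_\omega\int_0^{\tau(x)}f(x+X_t)\d t .
\end{equation}
In these formulas the law of the path does not depend on $x$.

Fix a path and a facet $F$. For $m\ge0$ let $T_m$ be the first time at which $n_F\cdot X=m$; it is almost surely finite by (P2). Put $X^m=X_{T_m}$ and, for facets $F'\ne F$,
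\[
 Y_m^{F'}=\max_{t\le T_m}n_{F'}\cdot(X_t-X^m),\qquad
 F_m=\{\zeta\in\partial W_F:\ n_{F'}\cdot\zeta+Y_m^{F'}<c_{F'}\text{ for all }F'\ne F\}.
\]
The set $F_m$ is a convex subset of $F$, and it is empty for $m>L$. The substitution
\begin{equation}\label{eq:slide}
 x=\zeta-X^m,\qquad (m,\zeta)\in(0,\infty)\times\partial W_F,
\end{equation}
translates $\partial W_F$ onto the plane at depth $m$. It is therefore a measure preserving bijection onto $W_F$. If $x\in\cD$ and $\pi(x)\in F$, then $\pi(x)=\zeta$. Moreover, $\zeta\in F_m$ holds exactly when $x\in\cD$ and $\pi(x)$ lies in the relative interior of $F$. In particular, the points $x$ whose path exits through a lower-dimensional face form a null set.

\begin{theorem}\label{thm:wp}
The map $S$ extends to $L^2(\partial\cD)$ with $\|Sv\|_0^2\le L\|v\|^2$. Its adjoint is
\begin{equation}\label{eq:flux}
 S^*g(\zeta)=\bE\int_0^L 1_{F_m}(\zeta)\,\hat g(\zeta-X^m,\omega)\d m,\qquad \zeta\in F .
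\end{equation}
With the state $y=Su+y_f$, problem \eqref{eq:cost}--\eqref{eq:state} has a unique solution. It is characterized by
\begin{equation}\label{eq:opt}
 u=\cP\big(\alpha^{-1}(b-\cH u)\big),\qquad \cH=S^*S,\quad b=S^*(y^d-y_f),
\end{equation}
where $\cP$ is the pointwise projection onto $[u_a,u_b]$.
\end{theorem}
\begin{proof}
For Lipschitz $v$, Jensen's inequality, \eqref{eq:hat} and \eqref{eq:slide} give
\[
 \|Sv\|_0^2\le\bE\int_\cD v(\pi(x))^2\d x=\sum_F\bE\int_0^L\!\!\int_{F_m}v^2\d\zeta\d m\le L\|v\|^2 .
\]
The same substitution in $[g,Sv]=[\hat g,\widehat{Sv}]$ gives \eqref{eq:flux}. Up to a constant, the reduced cost is $j(u)=\frac\alpha2\|u\|^2+\frac12(\cH u,u)-(b,u)$. It is continuous and strongly convex, and \eqref{eq:opt} is its optimality condition.
\end{proof}

By density, $Sv$ is the weak solution whenever $v\in H^{1/2}(\partial\cD)$. The adjoint state $p\in L^2(\Omega;H^1_0(\cD))$ solves $\cL p=y-y^d$, and Green's formula identifies $S^*(y-y^d)$ with the averaged flux $-\E[a\nabla p\cdot n]$. The next example shows that its regularity cannot be obtained realization by realization.

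\begin{example}\label{ex:laminate}
Let $\cD=(0,1)^2$ and $a(x,\omega)=a_0(x_1+\omega)$, with $\omega$ uniform on $\R/\mathbb Z$. The periodic function $a_0$ equals $1$ on $[0,\frac12)$ and $2$ on $[\frac12,1)$. Take $f=0$, $y^d=1$, $\alpha=2$ and $[u_a,u_b]=[0,\frac12]$, and consider the deterministic problem for one fixed $\omega$.

If $\cL w=g\in[0,1]$ and $w|_{\partial\cD}=0$, comparison with one-dimensional functions shows that the flux of $w$ is bounded. In particular $w\le x_2(1-x_2)/2$, so $a\partial_2w\le1$ on the bottom edge. Since $(Sv)^2\le S(v^2)$, the bounded flux makes the problem well posed in $L^2(\partial\cD)$. On the bottom edge its solution is $u=a\partial_2w/2$, with $g=1-y\in[\frac12,1]$.

The coefficient does not depend on $x_2$. Odd reflection, difference quotients and De Giorgi's theorem therefore show that $\partial_2w$ is continuous up to the open edge. It is positive there, because $w$ dominates a multiple of the principal eigenfunction $\varphi(x_1)\sin(\pi x_2)$. Hence $u$ jumps at each interface, and $u\notin H^{1/2}(\partial\cD)$ for every $\omega$.
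\end{example}

\section{Regularity of the optimal control}\label{sec:reg}

Let $Z_0\subset Z_1\subset\cdots$ be the continuous piecewise linear functions on nested quasi-uniform triangulations of $\partial\cD$ with mesh size comparable to $2^{-j}$. Let $\Pi_j$ be the $L^2$-projection onto $Z_j$, with $\Pi_j=0$ for $j<0$, and put
\[
 \Delta_j=\Pi_j-\Pi_{j-1},\qquad \|v\|_{B^s}=\sup_{j\ge0}2^{sj}\|\Delta_jv\|,\qquad 0<s<1 .
\]
By the Jackson and Bernstein inequalities, $B^s$ is the interpolation space $(L^2(\partial\cD),H^1(\partial\cD))_{s,\infty}$; see \cite[Ch.~7]{DL}. Thus $B^s\subset H^{s'}(\partial\cD)$ for $s'<s$. Since $\cP$ is a contraction in $L^2$ and does not increase gradients,
\begin{equation}\label{eq:P}
 \|\cP v\|_{B^s}\le C(1+\|v\|_{B^s}).
\end{equation}
If $q$ is supported in a facet $F$ and extended by zero to both $\partial\cD$ and $\partial W_F$, then
\begin{equation}\label{eq:facet}
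 \|q\|_{B^s}\le C\Big(\|q\|+\sup_{z\perp n_F}|z|^{-s}\|q(\cdot+z)-q\|_{L^2(\partial W_F)}\Big).
\end{equation}
To see this, localize $q$, shift each piece inwards by $C\delta$, and mollify at scale $\delta$. The result $q_\delta\in H^1_0(F)$ has $\delta^{-s}(\|q-q_\delta\|+\delta\|q_\delta\|_{H^1})$ bounded by the right-hand side.

We have no estimate in which $\cH$ gains derivatives, so \eqref{eq:opt} cannot be bootstrapped in the usual way. The following general result replaces that argument.

\begin{theorem}\label{thm:abstract}
Let $0<s<s_1<1$. Let $\cH$ be a self-adjoint nonnegative operator on $L^2(\partial\cD)$ whose norms on $L^2$, $B^s$ and $B^{s_1}$ are at most $M$, and let $\|b\|_{B^s}\le M$. Suppose that for each $\eta>0$ at most $n(\eta)<\infty$ indices $l$ satisfy $\|\Delta_l\cH\|_{L^2\to L^2}>\eta$. Then the solution of $u=\cP(\alpha^{-1}(b-\cH u))$ satisfies $\|u\|_{B^s}\le C$, where $C$ depends on $\cH$ and $b$ only through $M$ and $n(\cdot)$.
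\end{theorem}
\begin{proof}
If $\|\Delta_l\cH\|\le\eta$ and $k\in\mathbb N$, the splitting $v=\Pi_{l-k}v+(I-\Pi_{l-k})v$ gives
\[
 2^{sl}\|\Delta_l\cH v\|\le\big(M2^{-(s_1-s)k}+C\eta2^{sk}\big)\|v\|_{B^s}.
\]
Given $\eps>0$, choose $k$ and then $\eta$ so that the bracket is at most $\eps$. Call these indices $l$ good, and the at most $n(\eta)$ others bad.

Put $\cH_i=\Pi_i\cH\Pi_i$ and $b_i=\Pi_ib$. Let $u_i$ solve the problem with these data, so that
\[
 u_i=\cP z_i,\qquad z_i=\alpha^{-1}(b_i-\cH_iu_i)\in Z_i .
\]
Then $N_i=1+\|z_i\|_{B^s}$ is finite, $N_{-1}=1$, and $\|u_i\|_{B^s}\le CN_i$ by \eqref{eq:P}. For $j>i$ we have
\[
 \cH_j-\cH_i=\Pi_j\cH(\Pi_j-\Pi_i)+(\Pi_j-\Pi_i)\cH\Pi_i .
\]
Adding the variational inequalities for $u_i$ and $u_j$ and using $\cH_j\ge0$, we obtain
\begin{equation}\label{eq:cauchy}
 \alpha\|u_j-u_i\|\le\|b_j-b_i\|+\|(\cH_j-\cH_i)u_i\|\le C2^{-si}N_i .
\end{equation}
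Hence $\|z_j-z_i\|\le C2^{-si}N_i$, and so $2^{sl}\|\Delta_lz_j\|\le CN_i$ for all $l\le i+1$. For good $l$, the definition of $z_j$ gives $2^{sl}\|\Delta_lz_j\|\le C+C\eps N_j$. Fix $\eps$ with $C\eps\le\frac12$. It follows that $N_j\le CN_i$ whenever $[i+2,j]$ contains no bad index.

Given $j\ge0$, let $i+1$ be the largest bad index not exceeding $j$, or $i=-1$ if there is none, and repeat this step. We get $N_j\le C^{n(\eta)+1}$. Estimate \eqref{eq:cauchy} also holds for $j=\infty$, so $u_i\to u$ in $L^2$, and the bound passes to the limit.
\end{proof}

We verify the hypotheses for $\cH=S^*S$ in the next two subsections.

\subsection{Stability of the exit point}

When a path is shifted by $\delta$, its exit point can move far for two reasons. The path may narrowly miss another facet, or it may make a long excursion between two nearby depths. Fix $F$ and define, for $F'\ne F$,
\[
 N_m^{F'}(\delta)=\{\zeta\in F_m:\ n_{F'}\cdot\zeta+Y^{F'}_m\ge c_{F'}-\delta\},\qquad
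 O_m(\delta)=\max_{T_m\le t\le T_{m+\delta}}|X_t-X^m| .
\]

\begin{lemma}\label{lem:miss}
If $n_{F'}=-n_F$, then for each path the set of $m$ with $N_m^{F'}(\delta)\ne\emptyset$ has measure at most $\delta$. Otherwise $N_m^{F'}(\delta)$ lies in a slab of $\partial W_F$ of width $C\delta$ and, after decreasing $\beta$,
\begin{equation}\label{eq:miss}
 \bE\int_0^L1_{N_m^{F'}(\delta)}(\zeta)\d m\le C\delta^\beta\qquad\text{for almost all }\zeta\in F .
\end{equation}
\end{lemma}
\begin{proof}
In the first case $n_{F'}\cdot\zeta$ is constant and $Y_m^{F'}-m$ is nondecreasing, which proves the claim. In the second case the slab property follows from the definition. It remains to prove \eqref{eq:miss}.

Write $W=W_F$ and $W'=W_{F'}$. For a Borel set $E\subset F$ and fixed $\omega$ put
\[
 \psi(x)=\sP^x_\omega(X_{\tau_W}\in E),\qquad
 \psi'(x)=\sP^x_\omega(X_{\tau_W}\in E,\ \tau_W<\tau_{W'}).
\]
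Then $\psi'\le\psi$, and $\psi'=0$ outside $W'$. For stopping times $\rho\le\tau_W$,
\begin{equation}\label{eq:markov}
 \psi(x)=\sE^x_\omega\psi(X_\rho),\qquad\psi'(x)\le\sE^x_\omega\psi'(X_\rho).
\end{equation}
Let $x_0\in\overline W\cap\partial W'$. We claim that
\begin{equation}\label{eq:ratio}
 \psi'(x)\le C(r_1/r_2)^\beta\,\psi(x)
\end{equation}
if one of the sets $\{x\}$ and $E$ lies in $B_{r_1}(x_0)$ and the other lies outside $B_{r_2}(x_0)$.

Consider $A=W\cap\{R/4<|x-x_0|<4R\}$ with $\overline A\cap\overline E=\emptyset$, and suppose $\psi'\le\lambda\psi$ on $\overline A$. Choose a unit vector $e$ with $n_F\cdot e<0<n_{F'}\cdot e$. The closed ball $B$ with centre $x_0+2Re$ and radius $cR$ lies in $A\setminus W'$, at distance at least $cR$ from $\partial A$ and from the sphere $|x-x_0|=R$. Let $\varphi(x)$ be the probability of reaching $B$ before leaving $A$. Applying \eqref{eq:markov} at the exit time from $A\setminus B$ gives
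\[
 \lambda\psi-\psi'\ge\lambda\,\varphi\,\min_B\psi\quad\text{in }A .
\]
Both $\varphi$ and $\psi$ solve the homogeneous equation in $A\setminus B$ and vanish continuously on the flat part of $\partial A$. Also $\varphi\ge c$ within distance $cR$ of $B$, by the weak Harnack inequality. Harnack chains and (P3) therefore give $\psi\le C\varphi\min_B\psi$ on $W\cap\{|x-x_0|=R\}$. Thus $\psi'\le(1-c)\lambda\psi$ on this sphere. By \eqref{eq:markov}, the same holds on the whole side of the sphere away from $E$. Starting with $\lambda=1$ and iterating over the annuli between $E$ and $x$ proves \eqref{eq:ratio}.

Now suppose that $E$ has diameter at most $r$ and that $r\le\dist(\cdot,\partial W')\le2r$ on $E$. By \eqref{eq:slide}, the integral over $E$ of the left-hand side of \eqref{eq:miss} is $\E\int_\cD\chi\d x$. Here $\chi(x)$ is the probability that the diffusion started at $x$ comes within $\delta$ of $\partial W'$ and then leaves $\cD$ through $E$. Again by \eqref{eq:slide}, the integral of $\E\psi$ over each plane of depth $m$ equals $|E|$.

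We bound $\chi$ in two ways. First, stop the path when it comes within $\delta$ of $\partial W'$. There is then a point $x_0\in\overline W\cap\partial W'$ within $C\delta$ of the path, so \eqref{eq:ratio} and \eqref{eq:markov} give $\chi\le C(\delta/r)^\beta\psi$. Second, choose $x_0\in\partial W\cap\partial W'$ within $Cr$ of $E$. Then \eqref{eq:ratio} gives $\chi\le\psi'\le C(r/m)^\beta\psi$ at depth $m$. Integration in $m$ yields
\[
 \E\int_\cD\chi\d x\le C\min\{(\delta/r)^\beta,r^\beta\}\,|E|\le C\delta^{\beta/2}|E| .
\]
Every Borel subset of the relative interior of $F$ is a countable disjoint union of such sets $E$.
\end{proof}

From now on $\beta$ is fixed so that both (P2) and \eqref{eq:miss} hold. It depends only on $\cD$ and $a_{\max}/a_{\min}$.

\begin{lemma}\label{lem:exc}
For $0<r\le1$ and $\delta>0$ we have $\int_0^L\sP_\omega(O_m(\delta)>r)\d m\le C\delta/r$.
\end{lemma}
\begin{proof}
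We may assume $\delta\le r/8$. Fix $m_0\in[0,\delta)$, put $m_k=m_0+k\delta$, and call $k$ long if $O_{m_k}(\delta)>r$. Consider the block of indices with $m_k\in[\mu,\mu+r/8]$, and let $k$ be one of them. By (P2), with conditional probability at least $c$ at time $T_{m_k}$, the path reaches the level $\mu+r/4$ before leaving $B_{r/2}(X^{m_k})$. In that event no index $k'\ge k$ of the block is long.

Apply this at the first index of the block and at the successor of each long index. By the strong Markov property, the expected number of long indices in the block is at most $1/c$. The interval $[0,L]$ is covered by $C/r$ blocks. Integration over $m_0\in[0,\delta)$ finishes the proof.
\end{proof}

\subsection{Mapping properties of the control-to-state operator}

We measure the smoothness of a random field $g$ through $\hat g$. With $\cD_z=\cD\cap(\cD-z)$, put
\[
 \|g\|_{\cB^s}=\|g\|_0+\sup_{z\ne0}|z|^{-s}\|\hat g(\cdot+z)-\hat g\|_{L^2(\cD_z\times\Omega)},
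 \qquad s_0=\frac12+\frac\beta4 .
\]

\begin{lemma}\label{lem:S}
For $0<s<s_0$ we have $\|Sv\|_{\cB^s}\le C\|v\|_{B^s}$ and $\|y_f\|_{\cB^s}\le C$.
\end{lemma}
\begin{proof}
Let $\delta=|z|\le h=2^{-j}$, and put $J(x)=|\pi(x+z)-\pi(x)|$ for $x\in\cD_z$. When the first of the two shifted paths exits, the other is within $\delta$ of the boundary of some $W_F$. By (P2), $\sP_\omega(J>r)\le C(\delta/r)^\beta$, and hence
\begin{equation}\label{eq:quenched}
 \sE_\omega\min\{1,J/h\}\le C(\delta/h)^\beta .
\end{equation}
Next we show that, for every element $K\subset F$ of the $j$-th triangulation,
\begin{equation}\label{eq:annealed}
 \bE\,\big|\{x\in\cD_z:\ \pi(x)\in K,\ J(x)>r\}\big|\le C\min\{1,\delta/r\}\,h^{d-1},\qquad 0<r\le h .
\end{equation}
Use the coordinates \eqref{eq:slide}, in which $\tau(x)=T_m$. The bound $L|K|$ is immediate, so assume $r\ge2\delta$. There are three cases.
\begin{itemize}
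\item If $\tau(x+z)\ge T_m$, then $\tau(x+z)\le T_{m+\delta}$, and $J>r$ forces $O_m(\delta)>r/2$.
\item If $x+z+X$ exits earlier through $F$, it does so at time $T_{m'}$ with $m'=m-n_F\cdot z$. Then $J>r$ forces $O_{m'}(\delta)>r/2$.
\item If $x+z+X$ exits earlier through $F'\ne F$, then $\zeta\in N_m^{F'}(\delta)$.
\end{itemize}
By Lemma~\ref{lem:exc}, the first two cases contribute at most $C(\delta/r)|K|$. By the geometric statements of Lemma~\ref{lem:miss}, the third contributes at most $C\delta h^{d-2}\le C(\delta/r)h^{d-1}$. This proves \eqref{eq:annealed}. Replacing $z$ by $-z$ gives the same bound with the condition $\pi(x+z)\in K$.

For $v\in Z_j$ let $v^*(\zeta)$ be the maximum of $|v|$ within distance $Ch$ of $\zeta$. Inverse estimates give $h^{d-1}\sum_K\max_K(v^*)^2\le C\|v\|^2$ and
\[
 |v(\zeta)-v(\zeta')|\le C\min\{1,|\zeta-\zeta'|/h\}\,\big(v^*(\zeta)+v^*(\zeta')\big).
\]
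From \eqref{eq:hat}, the Cauchy--Schwarz inequality and \eqref{eq:quenched} we infer
\[
 |\widehat{Sv}(x+z)-\widehat{Sv}(x)|^2\le C(\delta/h)^\beta\,
 \sE_\omega\Big[\min\{1,J/h\}\big(v^*(\pi(x))^2+v^*(\pi(x+z))^2\big)\Big].
\]
Write $\min\{1,J/h\}=h^{-1}\int_0^h1_{J>r}\d r$, integrate over $x$ and $\omega$, and use \eqref{eq:annealed}. This gives
\[
 \|\widehat{Sv}(\cdot+z)-\widehat{Sv}\|^2_{L^2(\cD_z\times\Omega)}
 \le C(\delta/h)^{1+\beta}\big(1+\log(h/\delta)\big)\|v\|^2\le C(\delta/h)^{2s_0}\|v\|^2 .
\]
For $\delta>h$, Theorem~\ref{thm:wp} gives the bound $C\|v\|^2$. For general $v=\sum_j\Delta_jv$, the first claim follows from $\sum_j2^{-sj}\min\{1,(2^j\delta)^{s_0}\}\le C\delta^s$.

For the second claim, \eqref{eq:hat} gives $|\hat y_f(x+z)-\hat y_f(x)|\le C\delta+C\kappa(x)$, where $\kappa(x)=\sE_\omega|\tau(x+z)-\tau(x)|$. By (P2) and the strong Markov property, $\kappa\le C\delta^\beta$. For each path and each $t$, the set $\{x\in\cD:\tau(x)>t\}$ is convex. It therefore differs from its translate by $z$ in a set of volume at most $C\delta$. It is empty for $t\ge\tau_{B_L(0)}$. Integration in $t$ gives $\int_{\cD_z}\kappa\d x\le C\delta$, and so $\int_{\cD_z}\kappa^2\d x\le C\delta^{1+\beta}$.
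\end{proof}

\begin{lemma}\label{lem:Sstar}
Let $\frac12<s<s_0$, and let $q=1_FS^*g$ for a facet $F$. Then
\[
 \|q(\cdot+z)-q\|_{L^2(\partial W_F)}\le C|z|^s\|g\|_{\cB^s}\qquad\text{for }z\perp n_F .
\]
Consequently $\|S^*g\|_{B^s}\le C\|g\|_{\cB^s}$.
\end{lemma}
\begin{proof}
Let $\delta=|z|\le1$, and let $N_m$ be the union of the sets $N_m^{F'}(\delta)$ with $F'$ not parallel to $F$. If exactly one of $\zeta$ and $\zeta+z$ belongs to $F_m$, then that point belongs to $N_m$. Hence \eqref{eq:flux} gives $|q(\zeta+z)-q(\zeta)|\le I_1(\zeta)+I_2(\zeta)+I_2(\zeta+z)$, where
\begin{align*}
 I_1(\zeta)&=\bE\int_0^L1_{F_m}(\zeta)\,1_{F_m}(\zeta+z)\,|\hat g(\zeta+z-X^m)-\hat g(\zeta-X^m)|\d m,\\
 I_2(\zeta)&=\bE\int_0^L1_{N_m}(\zeta)\,|\hat g(\zeta-X^m)|\d m .
\end{align*}
By Jensen's inequality and \eqref{eq:slide}, $\|I_1\|^2\le L\delta^{2s}\|g\|_{\cB^s}^2$. The Cauchy--Schwarz inequality and \eqref{eq:miss} give
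\[
 \|I_2\|^2\le C\delta^\beta\,\bE\int_0^L\!\!\int_{N_m-X^m}|\hat g|^2\d\zeta\d m .
\]
Choose $s'\in(\frac12,s)$. The norm of $\cB^s$ controls the Slobodeckij norm of $\hat g$ in $L^2(\Omega;H^{s'}(\cD))$, and we extend $\hat g(\cdot,\omega)$ boundedly to $H^{s'}(\R^d)$. The set $N_m-X^m$ lies in boundedly many slabs of width $C\delta$ in the plane at depth $m$. By the trace theorem in this plane, the inner integral is at most $C\delta$ times the squared $H^{s'}$-norm of $\hat g(\cdot,\omega)$ on the plane, whatever the path. Integration in $m$ and $\omega$ gives $\|I_2\|^2\le C\delta^{1+\beta}\|g\|^2_{\cB^s}$. The last assertion follows from \eqref{eq:facet}.
\end{proof}

\begin{lemma}\label{lem:compact}
If $e_1,\dots,e_n$ are Lipschitz and orthonormal in $L^2(\partial\cD)$, then for $0<\rho\le1$
\[
 \sum_{i=1}^n\|Se_i\|_0^2\le C\big(n\rho^\beta+\rho^{-2d}\big).
\]
\end{lemma}
\begin{proof}
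If $\zeta\in F_m$ and $\dist(\zeta-X^m,\partial\cD)<\rho$, then $m<\rho$ or $\zeta\in N_m^{F'}(\rho)$ for some $F'$. The proof of Theorem~\ref{thm:wp} and Lemma~\ref{lem:miss} thus show that the boundary strip of width $\rho$ contributes at most $C\rho^\beta$ to each $\|Se_i\|_0^2$.

Let $\mu_\omega=\int_\cD\sP^x_\omega(X_{\tau_\cD}\in\cdot\,)\d x$. We claim that $\mu_\omega$ almost surely has a density $k_\omega$, and that $\E\|k_\omega\|^2\le C$. Outside the strip, Harnack's inequality bounds the exit distribution from $x$ by $C\rho^{-d}\mu_\omega$. Bessel's inequality then gives $\sum_i|Se_i(x,\omega)|^2\le C\rho^{-2d}\|k_\omega\|^2$, and the lemma follows.

By \eqref{eq:slide}, $\mu_\omega$ almost surely gives no mass to lower-dimensional faces, so it suffices to prove the claim on one facet. Choose coordinates with $W_F=\{x_d<0\}$, and boxes $Q_m=Q'\times(-R,m)\supset\cD+mn_F$ for $m\ge0$. Fix $\omega$. Let $w_m\in H^1_0(Q_m)$ solve $\cL w_m=1$, and extend it by zero. The energy $\mathcal E(m)=\int w_m\d x$ satisfies
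\[
 \int a\nabla(w_{m+\delta}-w_m)\cdot\nabla(w_{m+\delta}-w_m)\d x=\mathcal E(m+\delta)-\mathcal E(m).
\]
In particular it is nondecreasing, and $\int_0^1\mathcal E'(m)\d m\le\mathcal E(1)\le C$.

Let $v\ge0$ be Lipschitz with compact support in the relative interior of $F$. For small $\delta$ put $\varphi(x)=v(x')(1-|x_d-m|/\delta)_+\in H^1_0(Q_{m+\delta})$. Let $\tilde\varphi$ solve $\cL\tilde\varphi=0$ in $Q_m$ with boundary values $\varphi$. By the maximum principle and the equations for $w_m$ and $w_{m+\delta}$,
\begin{align*}
 \int v\d\mu_{\vartheta_{mn_F}\omega}&\le\int_{Q_m}\tilde\varphi\d x
 =\int_{Q_m}(\varphi-a\nabla w_m\cdot\nabla\varphi)\d x
 \le\int a\nabla(w_{m+\delta}-w_m)\cdot\nabla\varphi\d x\\
 &\le C\Big(\frac{\mathcal E(m+\delta)-\mathcal E(m)}\delta\Big)^{1/2}\big(\|v\|+\delta\|\nabla v\|\big).
\end{align*}
Let $\delta\to0$. Wherever $\mathcal E$ is differentiable, $\mu_{\vartheta_{mn_F}\omega}$ has a density inside $F$ with squared $L^2$-norm at most $C\mathcal E'(m)$. We integrate over $m\in(0,1)$ and take expectations. Since each $\vartheta_z$ preserves the measure, the claim follows.
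\end{proof}

These lemmas yield our main result.

\begin{theorem}\label{thm:main}
Let $\cD\subset\R^d$, $d\ge2$, be a convex polytope and let Assumption~\ref{asm:a} hold. There is $\theta>0$, depending only on $\cD$ and $a_{\max}/a_{\min}$, such that the solution of \eqref{eq:cost}--\eqref{eq:state} satisfies
\[
 \|u\|_{H^{1/2+\theta}(\partial\cD)}+\|y\|_{\cB^{1/2+\theta}}+\|y\|_{L^\infty(\Omega;H^1(\cD))}\le C .
\]
The constant depends on $a$ only through $a_{\min}$ and $a_{\max}$. In particular, $y$ is almost surely the weak solution of \eqref{eq:state}.
\end{theorem}
\begin{proof}
Take $s=\frac12+\frac\beta8$, $s_1=\frac12+\frac\beta6$ and $\theta=\frac\beta{10}$. By Lemmas~\ref{lem:S} and \ref{lem:Sstar}, $\cH$ is bounded on $B^s$ and $B^{s_1}$. Since $\hat y^d=y^d$ is Lipschitz, they also give $\|b\|_{B^s}\le C$.

If $\|\Delta_l\cH\|=\|\cH\Delta_l\|>\eta$, the range of $\Delta_l$ contains a unit vector $e$ with $\|Se\|_0^2>\eta^2/L$. These ranges are mutually orthogonal. Lemma~\ref{lem:compact}, with $C\rho^\beta\le\eta^2/(2L)$, bounds the number of such $l$ by $C\eta^{-2}\rho^{-2d}$. Theorem~\ref{thm:abstract} now gives $\|u\|_{B^s}\le C$. The bounds for $y$ follow from Lemma~\ref{lem:S} and the Lax--Milgram lemma.
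\end{proof}

\begin{remark}
No exponent $\theta>0$ serves all convex polygons. Already for $a\equiv1$, the unconstrained control in general behaves like $r^{\pi/\varphi-1}$ at distance $r$ from a corner of angle $\varphi$ \cite{AMPR15}.
\end{remark}

For a fixed, rapidly oscillating periodic coefficient, the Poisson kernel retains an oscillating boundary factor that enters the control problem \cite{AL}. The uniform bound above excludes such oscillations for \eqref{eq:cost}.

\begin{corollary}\label{cor:hom}
Suppose in addition that $(\vartheta_z)$ is ergodic. Let $u_\ell$ be the optimal control for $a(x/\ell,\omega)$, and $u_{\rm hom}$ the one for the homogenized matrix. Then $u_\ell\to u_{\rm hom}$ in $H^{1/2}(\partial\cD)$ as $\ell\to0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, all these controls lie in one set $\mathcal K\subset\Uad$ that is compact in $H^{1/2}(\partial\cD)$. For a fixed control in $\mathcal K$, the states are uniformly bounded in $H^1(\cD)$ and converge almost surely in $L^2(\cD)$ to the homogenized state \cite{PV,JKO}. The reduced costs are equi-Lipschitz on $\mathcal K$, so they converge uniformly there. Every limit point of $u_\ell$ therefore minimizes the homogenized cost and equals $u_{\rm hom}$.
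\end{proof}

\subsection{Gaussian media}

For the standard Gaussian models, averaging gains infinitely many derivatives. In this subsection constants may depend on the law of the medium and on higher norms of the data.

\begin{theorem}\label{thm:smooth}
Let $\Uad=L^2(\partial\cD)$ and $f,y^d\in C^\infty(\overline\cD)$. Let $a=\Psi(G)$, where $\Psi:\R\to[a_{\min},a_{\max}]$ has bounded derivatives of all orders and $G$ is a centred stationary Gaussian field. Suppose that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $G$ has a Mat\'ern covariance $c\,(|x|/\ell)^\nu K_\nu(|x|/\ell)$ with $\nu,\ell>0$, or
\item $\cD=(0,1)^d$ and $G$ has the covariance $c\prod_ie^{-|x_i|/\ell_i}$.
\end{enumerate}
Then $u$ is $C^\infty$ in the relative interior of every facet.
\end{theorem}
\begin{proof}
In case (a), take the vector field $\chi e$, where $e\perp n_F$ and the support of $\chi\in C_c^\infty(\R^d)$ meets $\partial\cD$ only inside $F$. In case (b), take $\chi(x_i)e_i$ with $\chi\in C_c^\infty(0,1)$ and a coordinate vector $e_i$. Its flow $\phi_t$, $|t|\le1$, maps $\cD$ onto itself. Let $J_t$ and $j_t$ be its volume and surface Jacobians; $j_t$ is smooth in $t$ with values in the Lipschitz functions on $\partial\cD$. It suffices to show that $t\mapsto u\circ\phi_t$ is $C^\infty$ with values in $L^2(\partial\cD)$. Indeed, we then have $\partial_e^nu\in L^2_{\rm loc}$ inside $F$ for all $n$ and for a basis of tangential directions $e$.

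\emph{Step 1: a smooth realization of the law of $G\circ\phi_t$.} In case (a), a Gaussian integral shows that $G$ has the law of $\int k(x-\xi,\lambda)\,\mathsf W(\d\xi\d\lambda)$. Here $\mathsf W$ is white noise on $\R^d\times(0,\infty)$ and
\[
 k(x,\lambda)=c\,\lambda^{\nu-(d+1)/2}\exp\big(-\lambda^2/(4\ell^2)-|x|^2/\lambda^2\big).
\]
Define $G_t$ with the same noise and the kernel $k_t=k(\phi_t(x)-\phi_t(\xi),\lambda)\,J_t(\xi)^{1/2}$. By a change of variables in the covariance, $G_t$ has the law of $G\circ\phi_t$. Since $|\phi_t(x)-\phi_t(\xi)|\ge c|x-\xi|$ and $|\partial_t^n(\phi_t(x)-\phi_t(\xi))|\le C_n|x-\xi|$,
\[
 |\partial_t^nk_t|+\lambda|\nabla_x\partial_t^nk_t|\le C_n\lambda^{\nu-(d+1)/2}\exp\big(-c\lambda^2-c|x-\xi|^2/\lambda^2\big).
\]
Thus all mean-square derivatives $\partial_t^nG_t$ exist and have bounded variance, and
\[
 \E|\partial_t^nG_t(x)-\partial_t^nG_t(x')|^2\le C_n|x-x'|^{\min\{\nu,1\}} .
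\]
In case (b), use white noise on $\R^d$ and $k(x)=c\prod_ie^{-x_i/\ell_i}1_{x_i>0}$. The flow preserves the order in each coordinate, so the indicators in $k_t$ do not depend on $t$, and the last bound holds with exponent $1$. In both cases the theorems of Kolmogorov and Fernique give a version of $t\mapsto G_t\in C(\overline\cD)$ that is smooth, and for which every $\sup_t\|\partial_t^nG_t\|_\infty$ has finite moments of all orders.

\emph{Step 2: conjugation of $\cH$.} Put $\cH_tv=(\cH(v\circ\phi_{-t}))\circ\phi_t$ and $b_t=b\circ\phi_t$. Let $S_tv$ be the weak solution with boundary value $v$, zero source and coefficient $\Psi(G_t)J_t(D\phi_t)^{-1}(D\phi_t)^{-\top}$. By a change of variables and Step 1,
\[
 (\cH_tv,w)=\E\int_\cD S_tv\;S_t(w/j_t)\,J_t\d x,\qquad v,w\in H^{1/2}(\partial\cD).
\]
Differentiating the weak formulation bounds the derivatives of $S_t:H^{1/2}(\partial\cD)\to H^1(\cD)$ by polynomials in the norms $\|\partial_t^nG_t\|_\infty$. Hence $\cH_t:H^{1/2}\to H^{-1/2}$ is $C^\infty$ in the operator norm. In the same way, $b_t$ is $C^\infty$ in $H^{-1/2}$.

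\emph{Step 3: inversion.} Take $s>\frac12$ as in the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:abstract}, applied without control bounds, shows that $(\alpha+\cH)^{-1}$ is bounded on $B^s$. By interpolation, $\cH_t$ and $\mathcal R_t=(\alpha+\cH_t)^{-1}$ are uniformly bounded on $H^\sigma(\partial\cD)$ for $0\le\sigma\le\frac12$. Also, $b_t$ is bounded in $H^{1/2}$.

A function of $t$ that is bounded in one norm and $C^\infty$ in a second is $C^\infty$ in every norm dominated by a weighted geometric mean of the two. Indeed, if $\mu>0$ is the weight of the second norm, its $n$-th differences with step $\delta$ are $O(\delta^{n\mu})$ for every $n$. Operator interpolation with a small weight therefore shows that $\cH_t:H^\sigma\to H^{\sigma'}$ is $C^\infty$ whenever $0\le\sigma'<\sigma\le\frac12$. Likewise, $b_t$ is $C^\infty$ in $H^{1/4}$.

The identity $\mathcal R_t-\mathcal R_{t'}=\mathcal R_t(\cH_{t'}-\cH_t)\mathcal R_{t'}$ shows that $\mathcal R_t:H^\sigma\to H^{\sigma'}$ is differentiable, with derivative $-\mathcal R_t\dot\cH_t\mathcal R_t$. The loss $\sigma-\sigma'$ can be divided among any number of factors, so by induction $\mathcal R_t$ is $C^\infty$. Hence $u\circ\phi_t=\mathcal R_tb_t$ is $C^\infty$ in $L^2(\partial\cD)$.
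\end{proof}

\section{Reduction to finite dimension}\label{sec:disc}

We now consider the discretization of \cite{WY}, on meshes that retain a maximum principle and a translation symmetry.

\begin{assumption}\label{asm:mesh}
The domain is $\cD=(0,1)^d$, the coefficient $a$ is scalar, and $u_a,u_b$ are finite. The mesh is the restriction of $h\mathcal T$ to $\cD$, with $1/h\in\mathbb N$. Here $\mathcal T$ is a $\mathbb Z^d$-periodic conforming triangulation that subdivides the unit cubes, has no obtuse dihedral angles, and has no vertices on the boundaries of these cubes other than their corners.
\end{assumption}

Examples are the Kuhn triangulation in any dimension and the criss-cross meshes of \cite[Section~6.2]{WY}. Constants may now depend on $\mathcal T$ as well.

Let $Y_h$ be the space of continuous piecewise linear functions and $V_h=Y_h\cap H^1_0(\cD)$. Let $U_h$ be the trace space of $Y_h$, and $\Uad_h=U_h\cap\Uad$. Let $\mathcal S^\gamma\subset L^2(\Omega)$ be any closed subspace that contains the constants, with orthogonal projection $\Pi_\gamma$. The stochastic Galerkin method minimizes \eqref{eq:cost} over $(y_h^\gamma,u_h)\in(Y_h\otimes\mathcal S^\gamma)\times\Uad_h$ subject to
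\begin{equation}\label{eq:disc}
 y_h^\gamma|_{\partial\cD}=u_h,\qquad a[y_h^\gamma,v]=[f,v]\quad\forall v\in V_h\otimes\mathcal S^\gamma .
\end{equation}
All integrals are taken to be exact. If $\mathcal S^\gamma$ consists of functions of $\xi_1,\dots,\xi_N$, only $\E[a\,|\,\xi_1,\dots,\xi_N]$ enters \eqref{eq:disc}. For a Karhunen--Lo\`eve expansion with independent variables, this is the truncated expansion. The truncation error is thus part of the error estimated below.

We write $S_h^\gamma w$ for the solution of \eqref{eq:disc} with boundary value $w\in U_h$ and $f=0$, and $S_hw$ for the case $\mathcal S^\gamma=L^2(\Omega)$. Let $R_hp\in L^2(\Omega;V_h)$ be the Ritz projection of the adjoint state. The approximation errors are
\begin{align*}
 \eps_h&=\|p-R_hp\|_1+\min\big\{\|y-\eta\|_1:\ \eta\in L^2(\Omega;Y_h),\ \eta|_{\partial\cD}\in\Uad_h\text{ deterministic}\big\},\\
 \eps_\gamma&=\|(I-\Pi_\gamma)y\|_1+\|(I-\Pi_\gamma)R_hp\|_1 .
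\end{align*}
Both are finite, and bounded by $C$, because of Theorem~\ref{thm:main}.

\section{Error estimates}\label{sec:error}

Assumption~\ref{asm:mesh} holds throughout this section. Put $g=y-y^d$. By the maximum principle and Theorem~\ref{thm:main},
\begin{equation}\label{eq:g}
 \|g\|_{L^\infty(\cD\times\Omega)}+\|g\|_{\cB^{1/2+\theta}}\le C .
\end{equation}
We begin with a variant of the basic estimate in \cite[Theorem~4.1]{WY}.

\begin{theorem}\label{thm:basic}
The discrete solution satisfies
\[
 \|u-u_h\|+\|y-y_h^\gamma\|_0\le C\Big(\eps_h^{1/2}+h^{-1/2}\eps_\gamma+\sup_{w\in U_h\setminus\{0\}}\frac{|[g,S_hw-Sw]|}{\|w\|}\Big).
\]
\end{theorem}
\begin{proof}
Let $\eta$ attain the minimum in $\eps_h$. Let $u^*$ be its trace and $y^*$ the discrete state of $u^*$. The trace theorem and C\'ea's lemma, with the comparison function $\Pi_\gamma\eta$, give
\[
 \|u-u^*\|\le C\eps_h,\qquad \|y-y^*\|_1\le C(\eps_h+\eps_\gamma).
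\]
Put $w=u^*-u_h$, so that $y^*-y_h^\gamma=S_h^\gamma w$. The discrete variational inequality yields
\begin{align*}
 \alpha\|w\|^2+\|S_h^\gamma w\|_0^2&\le\alpha(u^*,w)+[y^*-y^d,S_h^\gamma w]\\
 &=\alpha(u^*-u,w)+[y^*-y,S_h^\gamma w]+j'(u)w+[g,S_h^\gamma w-Sw].
\end{align*}
The continuous variational inequality gives $j'(u)w\le j'(u)(u^*-u)\le C\eps_h$. Since $S_h^\gamma w-S_hw\in L^2(\Omega;V_h)$, Galerkin orthogonality gives
\[
 [g,S_h^\gamma w-S_hw]=a[R_hp,S_h^\gamma w-S_hw]=a[(I-\Pi_\gamma)R_hp,S_h^\gamma w].
\]
This is at most $C\eps_\gamma\|w\|_{H^{1/2}(\partial\cD)}\le Ch^{-1/2}\eps_\gamma\|w\|$. Young's inequality completes the proof.
\end{proof}

An inverse estimate would bound the supremum by $Ch^{-1/2}\eps_h$. We use stationarity to treat the high frequencies of $w$ separately.

\begin{lemma}\label{lem:consistency}
For all $w\in U_h$ we have $|[g,S_hw-Sw]|\le C(h+\eps_h)^{1/2}\|w\|$.
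\end{lemma}
\begin{proof}
\emph{Step 1: stability.} Let $\phi_x$ be the nodal basis. For vertices $x\ne x'$, the numbers $-\int a\nabla\phi_x\cdot\nabla\phi_{x'}$ are nonnegative. After normalization they define a Markov chain on the vertices of $h\mathcal T$, and $S_hw(x)$ is the expectation of $w$ at its first boundary vertex.

Fix a facet $F$. The vertices in $\overline\cD$ fall into at most $C/h$ classes modulo lattice translations parallel to $F$. As in \eqref{eq:hat}, after averaging over $\omega$ the chains started in one class can be realized as translates of a single path. At most one translate first meets $\partial W_F$ at a given vertex $\zeta$. Each starting vertex has weight $\int\phi_x\le Ch^d$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:dstab}
 \E\int_\cD S_h\phi_\zeta\d x\le Ch^{d-1},\qquad \|S_hw\|_0\le C\|w\| .
\end{equation}

\emph{Step 2: translations.} Let $\delta\in h\mathbb N$. Let $w_F\in U_h$ keep the nodal values of $w$ at the vertices of $F$ at distance more than $3\delta$ from $\partial F$, and vanish at all other vertices. For $z\in h\mathbb Z^d$ with $z\perp n_F$ and $|z|_\infty\le\delta$, we claim
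\begin{equation}\label{eq:dshift}
 |[g,S_h(w_F(\cdot-z)-w_F)]|\le C\delta^{1/2}\|w\| .
\end{equation}
Let $S_h'w_F$ and $S_h''w_F$ be the discrete solutions in the boxes $\cD-z$ and $\cD_z$, with value $w_F$ on $\partial W_F$ and zero on the other facets. Put $g'(x,\omega)=g(x+z,\vartheta_{-z}\omega)$, and extend all functions by zero. By stationarity, the bracket in \eqref{eq:dshift} equals
\[
 \E\int(g'-g)\,S_h'w_F\d x+\E\int g\,(S_h'w_F-S_hw_F)\d x .
\]
Since $\widehat{g'}=\hat g(\cdot+z)$, \eqref{eq:g} gives $\|g'-g\|_{L^2(\R^d\times\Omega)}\le C\delta^{1/2}$. With \eqref{eq:dstab}, this bounds the first term.

For the second term, consider the vertices $\zeta$ kept in $w_F$, and put $m_\zeta=\E\int(S_h\phi_\zeta-S_h''\phi_\zeta)\d x$. At a vertex, the integrand is nonnegative. It is at most the probability that the chain exits at $\zeta$ after coming within $\delta$ of a facet perpendicular to $F$. For a fixed path, stopped on $\partial W_F$, at most $C(\delta/h)h^{2-d}$ translates stay in $\overline\cD$ and come that close. Hence $\sum_\zeta m_\zeta\le C\delta$, while $m_\zeta\le Ch^{d-1}$ by \eqref{eq:dstab}. The Cauchy--Schwarz inequality gives
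\[
 \E\int|S_hw_F-S_h''w_F|\d x\le\sum_\zeta m_\zeta|w(\zeta)|\le C\delta^{1/2}\|w\| .
\]
The same argument applies to $S_h'w_F-S_h''w_F$. Since $g$ is bounded, \eqref{eq:dshift} follows. By Lemma~\ref{lem:Sstar} and \eqref{eq:g}, it also holds with $S$ in place of $S_h$.

\emph{Step 3: splitting.} Write $\Lambda(w)=[g,S_hw-Sw]$. Let $\bar w_F$ be the average of $w_F(\cdot-z)$ over all $z$ as in Step 2, and put $w_0=w-\sum_Fw_F$. Step 2 gives $|\Lambda(w_F-\bar w_F)|\le C\delta^{1/2}\|w\|$. The support of $w_0$ has measure at most $C\delta$, so \eqref{eq:flux}, \eqref{eq:g} and \eqref{eq:dstab} give
\[
 |\Lambda(w_0)|\le C\|w_0\|_{L^1(\partial\cD)}\le C\delta^{1/2}\|w\| .
\]
All boundary vertices are lattice points. The moving average therefore satisfies $\|\nabla\bar w_F\|\le C\delta^{-1}\|w\|$, and so $\|\bar w_F\|_{H^{1/2}(\partial\cD)}\le C\delta^{-1/2}\|w\|$. By the adjoint equation and Galerkin orthogonality,
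\[
 |\Lambda(\bar w_F)|=|a[p-R_hp,S_h\bar w_F]|\le C\eps_h\delta^{-1/2}\|w\| .
\]
Altogether $|\Lambda(w)|\le C(\delta^{1/2}+\eps_h\delta^{-1/2})\|w\|$. Choose $\delta\in h\mathbb N$ with $\eps_h<\delta\le\eps_h+h$.
\end{proof}

\begin{lemma}\label{lem:approx}
We have $\eps_h\to0$ as $h\to0$. If $\E|a(x)-a(0)|^2\le M|x|^{2\nu}$ for some $\nu>0$, then $\eps_h\le Ch^\kappa$. Here $\kappa>0$ depends only on $d$, $\nu$ and $a_{\max}/a_{\min}$, and $C$ may also depend on $M$ and $\nu$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:main}, $u$ has an extension $\tilde u\in H^{1+\theta}(\R^d)$. Let $I_h$ be the Scott--Zhang operator \cite{SZ}, whose boundary values depend only on the trace. Let $u^\circ\in\Uad_h$ have local averages of $u$ as its nodal values. Both $I_hu$ and $u^\circ$ are within $Ch^\theta$ of $u$ in $H^{1/2}(\partial\cD)$. Adding a stable discrete extension of $u^\circ-I_hu$ to $I_hy$ gives
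\[
 \eps_h\le C\big(h^\theta+\|y-I_hy\|_1+\|p-I_hp\|_1\big).
\]
This tends to zero by dominated convergence.

By Meyers' estimate on Lipschitz domains \cite{Groeger}, $y$ and $p$ are bounded in $W^{1,q}(\cD)$ for some $q>2$, uniformly in $\omega$. Mollify $a$ and $\tilde u$ at scale $\delta$. Let $y_\delta$ and $p_\delta$ solve the resulting problems, with unchanged right-hand sides. Energy estimates and H\"older's inequality give
\[
 \|y-y_\delta\|_1+\|p-p_\delta\|_1\le C\big(\delta^\theta+\delta^{\nu(1-2/q)}\big).
\]
Since $\cD$ is convex, the $H^2(\cD)$-norms of $y_\delta$ and $p_\delta$ are at most $C/\delta$. Their interpolation errors are therefore at most $Ch/\delta$. Take $\delta=h^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:error}
Under Assumptions~\ref{asm:a} and \ref{asm:mesh},
\[
 \|u-u_h\|_{L^2(\partial\cD)}+\|y-y_h^\gamma\|_{L^2(\Omega;L^2(\cD))}\le C\big((h+\eps_h)^{1/2}+h^{-1/2}\eps_\gamma\big),
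\]
where $C$ depends on $a$ only through $a_{\min}$ and $a_{\max}$. The method converges whenever $h\to0$ and $\eps_\gamma=o(h^{1/2})$. If the covariance of $a$ is H\"older continuous at the origin, the spatial term decays algebraically in $h$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:basic} with Lemmas~\ref{lem:consistency} and \ref{lem:approx}.
\end{proof}

\begin{remark}
The condition on $\eps_\gamma$ can be met by any increasing sequence of spaces $\mathcal S^\gamma$ with dense union, because then $\eps_\gamma\to0$ for each fixed $h$. For the spatial semidiscretization, $\eps_\gamma=0$. When $\eps_h=O(h)$, the spatial term has the order $h^{1/2}$ obtained in \cite{WY}.
\end{remark}

\section{Concluding remarks}\label{sec:end}

On convex polytopes, stationarity can replace smoothness of the coefficient in Dirichlet boundary control with a deterministic control. It makes the problem well posed, gives an optimal state of finite energy, and provides bounds that do not depend on the correlation length. Three questions remain open here. The first is the best local regularity of the control inside a facet for general stationary media. The second is the extension of Theorem~\ref{thm:error} to unstructured meshes, where the discrete translation argument is unavailable. The third is whether the factor $h^{-1/2}$ in front of $\eps_\gamma$ is necessary for merely measurable coefficients.

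\end{document}
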